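# Element-Level Privacy Without a Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-level differential privacy hides all of a user's data in any one cell of a chosen partition. For words and images the cells are clusters in an embedding space $\mathbb R^D$, and the topic a user wants hidden need not lie in one of them. We ask whether a single method can protect *every* set of diameter $r$, using only the noise that one partition requires. A better partition cannot do this at a comparable scale: even if it is random or privately learned, its cells need diameter $\Omega(rD)$. We construct a private reweighting of each user's data that replaces $D$ by $\log^2D$. Its sensitivity to arbitrary changes in any set of diameter $r$ is $2+\eta$, against $2$ for a single partition. For fixed $\eta$ and privacy parameters, it places unit weight within distance $O(r\log^2D)$ of every item, however many items the user has. Weighted sums and M-estimators can thus be made element-level private simultaneously for all partitions into cells of diameter at most $r$.

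## 1 Introduction

Every application of differential privacy [4] must decide what one unit of protection is. Protecting single records does little for a user who repeats an activity, while protecting entire users can require a great deal of noise. Asi, Duchi, and Javidbakht [3] proposed an intermediate unit. They partition the data space into *elements* and hide everything a user has in any one element. Their learning method gives total weight one to each element a user occupies. A user with data in $k$ elements then supplies $k$ units of signal at the sensitivity of one.

The experiments in [3] obtain the elements by clustering embeddings, with $D=100$ for words and $D=2048$ for images. The intent is that nearby items share a topic, but nearby items need not share a cluster. A user's photographs of a medical condition may form a tight group that straddles many cluster boundaries. The privacy parameter for that group is multiplied by the number of clusters it meets.

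This suggests protecting every set of small diameter, which we call a *concept*, and dispensing with the partition. The question is whether one can do so while keeping the two properties that make the method of [3] useful. A protected change should move the weights by about $2$ in $\ell_1$, and every item should have unit weight nearby. We call the distance that "nearby" requires the *resolution*.

For concepts of diameter $r$, any privately chosen partition with constant sensitivity has resolution $\Omega(rD)$. Our main result achieves resolution $O(r\log^2D)$ and sensitivity arbitrarily close to $2$. It assumes nothing about the number or arrangement of a user's items.

Several lines of work are close to ours. Ghazi et al. [8] design algorithms for a fixed list of protected attributes. Imola et al. [10] use embedding geometry through the earth mover's distance, so their guarantee depends on how much data moves and how far. Protecting overlapping sets is a form of node privacy for hypergraphs, for which Fang et al. [5] treat monotone scalar statistics. Ganesh et al. [6] train models with the hypergraph treated as public, and ask for node-private methods of similar accuracy and efficiency. For graphs, Aden-Ali et al. [1] introduce projections that are stable in distribution, and our use of randomness is similar in spirit. In our setting the incidence structure is private and each item lies in infinitely many protected sets. We use geometry to obtain a sensitivity that depends on neither the overlap nor the amount of data. Our lower bound adapts the volume argument of Vander Woude et al. [14] for fixed partitions.

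Section 2 gives the definitions and the lower bound. Section 3 develops the reweighting and applies it to estimation and learning. The longer proofs are in the appendices.

## 2 Privacy for all concepts

### 2.1 Privacy definitions

An item consists of an embedding in $\mathbb R^D$ and possibly other fields, such as a label. All distances are Euclidean distances between embeddings, and $B(a,t)$ is a closed ball. A user's data $x$ is a finite set of items, with repeated copies distinguished by numbering them. Weights are measures on items, extended by zero outside $x$.

Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged.

**Definition 1.** Fix $r>0$. A *concept* is a set of items of diameter at most $r$. Write $x\sim x'$ if $x$ and $x'$ agree outside some concept. A mechanism is *$(\varepsilon,\delta)$-concept private* if its output laws are $(\varepsilon,\delta)$-close whenever one user's data $x$ is replaced by some $x'\sim x$.

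Every concept is a cell of some partition into concepts. Definition 1 therefore says exactly that the mechanism is element-level private for every such partition.

### 2.2 Reweightings

Given a partition, the *cell weights* assign weight $1/|x\cap c|$ to each item of $x$ in the cell $c$. The element-level loss of [3] is $\sum_{p\in x}w(p)\ell(\theta;p)$ with these weights. We allow other weights, and we allow each user to spend some privacy on choosing them.

**Definition 2.** An *$(\varepsilon,\delta)$-private reweighting* consists of an $(\varepsilon,\delta)$-concept private map $x\mapsto Z(x)$ on single users and a deterministic map giving nonnegative weights $w(x,Z)$ on $x$. With $Z$ drawn from $Z(x)$, the reweighting has

1. *sensitivity* $\Delta$ if $\|w(x,Z)-w(x',Z)\|_1\le\Delta$ almost surely, for all $x\sim x'$;
2. *resolution* $R$ if, almost surely, $w(x,Z)$ gives weight at least $1$ to $B(p,R)$ for every $p\in x$.

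Resolution $R$ gives total weight at least $k$ to any user with $k$ items more than $2R$ apart. When $\delta<1$, finite resolution also forces $\Delta\ge2$, as one sees by comparing two nearby one-item users.

**Lemma 1.** *Let each user $u$ independently compute weights $w_u$ with an $(\varepsilon,\delta)$-private reweighting of sensitivity $\Delta$. Suppose the output laws of $\mathsf M$ are $(\varepsilon_1,\delta_1)$-close on any two measures at $\ell_1$ distance at most $\Delta$. Then $\mathsf M(\sum_uw_u)$ is $(\varepsilon+\varepsilon_1,\delta+\delta_1)$-concept private.*

*Proof.* Condition on the weights of the unchanged users and fix an output event. Let $f(x,Z)$ be its probability when the remaining user has weights $w(x,Z)$. Then
$$
\mathbb E_{Z(x)}f(x,Z)\le \mathbb E_{Z(x)}\min\{1,e^{\varepsilon_1}f(x',Z)\}+\delta_1
\le e^{\varepsilon+\varepsilon_1}\mathbb E_{Z(x')}f(x',Z)+\delta+\delta_1 .\qquad\square
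$$

### 2.3 The limits of partitions

The obvious approach is to let $Z(x)$ be a partition and use its cell weights. We consider countable Borel partitions of $\mathbb R^D$, with cell membership jointly measurable in the point and the randomness.

**Proposition 1.** *Let $Z(x)$ be a $(1,1/10)$-concept private partition whose cells have diameter at most $R$. There is a user $x$ of diameter at most $r$ that, with probability at least $1/2$, meets more than*
$$
\frac1{40}\Big(1+\frac r{2R}\Big)^D
$$
*cells of $Z(x)$. The sensitivity of the cell weights is at least this large.*

Appendix A contains the proof. Constant sensitivity thus requires $R=\Omega(rD)$. Averaging the cell weights over a data-independent random partition does not help, because the total weight of $x$ becomes the expected number of cells it meets.

## 3 A partition-free method

Our main result improves this dependence on the dimension exponentially.

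**Theorem 1.** *For all $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-private reweighting on $\mathbb R^D$ with sensitivity $2+\eta$ and resolution*
$$
R\le \frac{Cr}{\eta}\,\log(2D)\,\log\frac{2(D+\log(1/\delta))}{\varepsilon\eta},
$$
*where $C$ is a numerical constant.*

At this resolution, and for fixed $\varepsilon,\delta,\eta$, every private partition has sensitivity $\exp(\Omega(D/\log^2D))$. The parameter $\varepsilon$ enters only through a logarithm, so the reweighting can take a very small share of the privacy budget.

The difficulty is that lowering the weight of crowded items is itself sensitive. In high dimensions, one new concept can be near exponentially many items that are not near each other. Dividing each weight by a count of neighbors would lower all of their weights at once.

We proceed in three steps. We first privately mark the regions where a user's data is very diverse. We then thin the remaining data until each concept has bounded weight. What is left has so little weight in each large ball that we can normalize it in a space of logarithmic dimension.

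Throughout the construction we rescale so that $r=1$. Let $\operatorname{cov}(A)$ be the least number of concepts that cover $A$. If $x\sim x'$, then for every set $B$,
$$
|\operatorname{cov}(x\cap B)-\operatorname{cov}(x'\cap B)|\le1. \tag{1}
$$

### 3.1 Private centers for diverse regions

Fix $\rho\ge1$ and a maximal set $\mathcal N\subset\mathbb R^D$ with pairwise distances greater than $\rho$. Define
$$
L_x(z)=\operatorname{cov}(x\cap B(z,2\rho)),\qquad
\lambda_0=\frac{\delta}{3\cdot7^D},\qquad
T=1+\Big\lceil\frac4\varepsilon\log\frac1{\lambda_0}\Big\rceil .
$$
For $z\in\mathcal N$, set $\lambda_x(z)=\lambda_0e^{\varepsilon(L_x(z)-1)/2}$ if $L_x(z)\ge1$, and $\lambda_x(z)=0$ otherwise. Call a finite set $Y\subset\mathcal N$ *admissible* if its points are more than $6\rho$ apart. Choose the centers $Z(x)$ as follows.

1. Draw an admissible set $Y$, possibly empty, with probability proportional to $\prod_{z\in Y}\lambda_x(z)$.
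2. Starting from $Y$, go through $\mathcal N$ in a fixed order. Add $z$ if $L_x(z)>T$ and no current center is within $6\rho$ of $z$.

Only finitely many points have $L_x(z)>0$, so both steps are well defined. The first is an exponential mechanism [12]. A concept affects at most one center of an admissible set, so privacy is charged once, much as in the private set cover algorithm of Gupta et al. [9].

**Lemma 2.** *The map $Z(x)$ is $(\varepsilon,\delta)$-concept private. Its output is admissible, and $x\cap B(z,2\rho)\neq\emptyset$ for every center $z$. The remainder $y=x\setminus\bigcup_{z\in Z(x)}B(z,8\rho)$ always satisfies*
$$
\operatorname{cov}(y\cap B(a,\rho))\le T\quad\text{for every }a\in\mathbb R^D.
$$

See Appendix B for the proof. The threshold $T=O((D+\log(1/\delta))/\varepsilon)$ does not depend on $\rho$, so we are free to choose $\rho$ in terms of $T$.

### 3.2 Thinning the remainder

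Fix a maximal set of sites with pairwise distances greater than $1$, and take its Voronoi partition. Let $\mu_0$ be the cell weights of $y$ for this partition. Put
$$
J=\lceil\log_2(3D)\rceil,\qquad b_j=2^{2^{J-j}},\qquad s=J+3.
$$
In round $j=1,\dots,J$, call a concept $c$ *heavy* if $\mu_{j-1}(c)>b_j$, and set
$$
\mu_j(p)=\begin{cases}\mu_{j-1}(p)/b_j&\text{if $p$ lies in some heavy concept,}\\ \mu_{j-1}(p)&\text{otherwise.}\end{cases}
$$
Write $\mu_y=\mu_J$. This is a fractional version of the square-root sparsification that Gfeller and Vicari [7] use in distributed computing.

**Lemma 3.** *For every finite set $y$ of items:*

1. *$\mu_y(A)\le2\operatorname{cov}(y\cap A)$ for every set $A$;*
2. *$\mu_y(B(p,s))\ge1$ for every $p\in y$;*
3. *if $y$ and $y'$ agree outside a concept containing $a$, then $\mu_y$ and $\mu_{y'}$ agree outside $B(a,s)$.*

We prove the lemma in Appendix C.

### 3.3 Normalizing in low dimension

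Set
$$
M=2T+2,\quad \gamma=\frac{\eta}{20M^2},\quad h=\Big\lceil4\log\frac1\gamma\Big\rceil,\quad
t=\frac{16sh}{\eta},\quad \tau=4t+4s,\quad \rho=3\tau .
$$
Let $G\in\mathbb R^{h\times D}$ have independent $\mathsf N(0,1/h)$ entries. A pair $(G,\zeta)$ with $\zeta\in\mathbb R^h$ defines a *window*
$$
A=\{p:\|Gp-\zeta\|\le t\}.
$$
Balls in a random projection also underlie the hashing scheme of Andoni and Indyk [2]. Let $\pi$ be the product of the law of $G$ with Lebesgue measure on $\zeta$, divided by the volume of a radius-$t$ ball in $\mathbb R^h$. The windows containing any given item then have $\pi$-measure $1$.

For a finitely supported measure $\mu$, define
$$
v_A^\mu(p)=\frac{\mu(p)\,\mathbf 1\{p\in A\}}{\max\{1,\ \mu(A\cap B(p,2\tau))\}},
\qquad
\mathsf S\mu=\frac1{1-\eta/20}\int v_A^\mu\,d\pi(A).
$$
The projection collapses distant parts of the data onto one another. Restricting the denominator to $B(p,2\tau)$ keeps those parts from interacting.

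**Lemma 4.** *Let $a\in\mathbb R^D$, and suppose $\mu(B(a,\rho))\le M$.*

1. *If $\mu(B(a,s))\ge1$, then $\mathsf S\mu(B(a,\tau))\ge1$.*
2. *If $\mu'$ agrees with $\mu$ outside $B(a,s)$ and $\mu'(B(a,\rho))\le M$, then $\|\mathsf S\mu-\mathsf S\mu'\|_1\le2+\eta$.*

The proof is in Appendix D. We can now assemble the three steps.

*Proof of Theorem 1.* Choose centers as in Section 3.1, with $\rho=3\tau$. For any $x$ and admissible $Z$, define $w(x,Z)$ as follows.

- Each nonempty *core* $x\cap B(z,2\rho)$, $z\in Z$, receives total weight $1$, divided equally among its items.
- The remainder $y=x\setminus\bigcup_{z\in Z}B(z,8\rho)$ receives the weights $\mathsf S\mu_y$.
- All other items receive weight $0$.

Privacy is given by Lemma 2. Let $Z$ be any possible value of $Z(x)$.

For the resolution, an item within $8\rho$ of a center is within $10\rho$ of every item of a nonempty core. For an item $p\in y$, Lemmas 2 and 3 give $\mu_y(B(p,\rho))\le2T$ and $\mu_y(B(p,s))\ge1$. Lemma 4 then places unit weight in $B(p,\tau)$. Thus we may take $R=10\rho=O(sh/\eta)$, which is the stated bound.

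For the sensitivity, let $x$ and $x'$ agree outside a concept $c$, and pick $a\in c$. Let $y'$ be the remainder of $x'$ for the same $Z$. If $c$ meets $B(z,2\rho)$ for some center $z$, then $c\subset B(z,3\rho)$. Only that core changes, so the weights move by at most $2$.

Otherwise no core changes. By Lemma 2 and (1), both $y\cap B(a,\rho)$ and $y'\cap B(a,\rho)$ are covered by $T+1$ concepts. By Lemma 3, the measures $\mu_y$ and $\mu_{y'}$ have mass at most $M$ in $B(a,\rho)$ and agree outside $B(a,s)$. Lemma 4 bounds the change by $2+\eta$. $\square$

### 3.4 Estimation and statistical learning

Let $g$ be a statistic with $\|g(p)\|\le1$. Given the centers, the sum $\sum_u\sum_pw_u(p)g(p)$ has sensitivity $2+\eta$. By Lemma 1, the Laplace and Gaussian mechanisms therefore protect every concept after their noise is multiplied by $1+\eta/2$ relative to a single partition. The centers are drawn once, however many sums are released.

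For learning, let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\ell(\cdot;p)$ be convex with subgradients of norm at most $\mathsf L$. Using Theorem 1 with $\eta=1$, define
$$
F(\theta)=\sum_u\sum_pw_u(p)\ell(\theta;p),\qquad W=\sum_u\|w_u\|_1.
$$

**Corollary 1.** *For $\varepsilon\le1$, $\delta\le1/2$, and any number $k$ of steps, noisy projected gradient descent on $F$ can be made $(2\varepsilon,2\delta)$-concept private. Conditionally on the weights, if $0<W^2\le k$, its average iterate satisfies*
$$
\frac{\mathbb EF(\bar\theta)-\min_\Theta F}{W}
\le C\,\mathsf L\operatorname{diam}(\Theta)\frac{\sqrt{d\log(1/\delta)}}{\varepsilon W}.
$$

*Proof.* Add $\mathsf N(0,k\sigma^2I)$ to each full subgradient, where $\sigma=C_0\mathsf L\sqrt{\log(1/\delta)}/\varepsilon\geq\mathsf L$. Each subgradient has sensitivity $3\mathsf L$. For a large enough constant $C_0$, Gaussian composition [13] and Lemma 1 give the privacy claim.

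Write $\beta=\operatorname{diam}(\Theta)$. With stepsize $\alpha$, the standard subgradient bound on the excess of $F$ is
$$
\frac{\beta^2}{2\alpha k}+\frac\alpha2\big(W^2\mathsf L^2+dk\sigma^2\big).
$$
For $\alpha=\beta/(k\sigma\sqrt d)$ this is at most $2\beta\sigma\sqrt d$. $\square$

If each of $n$ users has $K$ items more than $2R$ apart, then $W\ge nK$. This recovers the $K$-fold noise reduction over user-level privacy that motivates [3].

**Remark 1 (few items).** If users hold at most $m$ items, first apply a Gaussian projection to $D'=\lceil4\log(4m^2/\delta)\rceil$ dimensions. For fixed $x\sim x'$, the bounds (3) below show that it preserves all distances in $x\cup x'$ within a factor of $2$, except with probability $\delta$. Now use Theorem 1 with diameter $2r$. Privacy in Lemma 1 holds with an additional $\delta$, and the resolution bound holds with probability $1-\delta$. For fixed parameters, the resolution is $O(r(\log\log m)^2)$ in every dimension.

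**Remark 2 (subsampling).** We use full gradients because the amplification by user subsampling stated in [3, Section 2.3] does not hold in general. A user's other elements can reveal that the user was sampled. For each of $K$ cells, release an $\varepsilon$-randomized response indicating whether the cell is occupied. Compare a lone user occupying $K$ cells with one occupying $K-1$, each sampled with probability $q$. The all-ones output has likelihood ratio
$$
\frac{1-q+qe^{K\varepsilon}}{1-q+qe^{(K-1)\varepsilon}}\longrightarrow e^\varepsilon\qquad(K\to\infty).
$$
A similar failure is known for feature-level privacy [11].

## 4 Discussion

For data with a Euclidean embedding, the choice of a partition can be replaced by the choice of one number, the diameter of the sets to protect. The noise is essentially unchanged, and the cost is a resolution coarser than that diameter by a polylogarithmic factor.

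The construction is information-theoretic. Its constants are large, and it uses covering numbers and a sampling step that we have not made efficient. We also do not know whether $\log^2D$ is optimal, since Proposition 1 concerns partitions only. Two questions remain open: whether resolution $O(r)$ is possible with constant sensitivity, and whether a deterministic rule can match Theorem 1. Such a rule would extend the result to pure differential privacy.

## Appendix A. Proof of Proposition 1

Put $Q=(1+r/(2R))^D$ and $k=Q/40$. First fix a partition. Let $N(a)$ count the cells that meet $B(a,r/2)$ in positive volume. Choose $b$ so large that $\operatorname{vol}B(0,b+r)\le2\operatorname{vol}B(0,b)$, and let
$$
U=\{a\in B(0,b):N(a)\le k\}.
$$

For a cell $c$, let $U_c$ consist of the points of $U\cap c$ all of whose neighborhoods meet $c$ in positive volume. It differs from $U\cap c$ by a null set. Let $V_c$ be the open $r/4$-neighborhood of $U_c$. The isodiametric inequality gives $\operatorname{vol}U_c\le\operatorname{vol}B(0,R/2)$. For nonempty $U_c$, the Brunn–Minkowski inequality then gives
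$$
\operatorname{vol}V_c\ge\Big((\operatorname{vol}U_c)^{1/D}+(\operatorname{vol}B(0,r/4))^{1/D}\Big)^D\ge Q\operatorname{vol}U_c .
$$

No point $v$ lies in more than $k$ of the sets $V_c$. Indeed, if $v$ lies in one of them, fix $a\in U$ with $\|a-v\|<r/4$. Whenever $v\in V_c$, the set $U_c$ has a point in the interior of $B(a,r/2)$, so $c$ is counted by $N(a)$. Summing over cells gives
$$
Q\operatorname{vol}U\le k\operatorname{vol}B(0,b+r).
$$
Thus $U$ occupies at most $1/20$ of $B(0,b)$.

Apply this to the random partition $Z(\emptyset)$. By Fubini's theorem, some point $a$ has $\mathbb P(N(a)\le k)\le1/20$. An infinite sequence of independent uniform points of $B(a,r/2)$ almost surely visits every cell counted by $N(a)$. Taking a long enough initial segment and averaging, we obtain a fixed finite set $x\subset B(a,r/2)$ with
$$
\mathbb P(x\text{ meets at most }k\text{ cells of }Z(\emptyset))\le1/10.
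$$
Since $x\sim\emptyset$, the same event has probability at most $e/10+1/10<1/2$ under $Z(x)$. Finally, the cell weights of $x$ sum to the number of cells it meets, while those of $\emptyset$ vanish. $\square$

## Appendix B. Proof of Lemma 2

**Geometric properties.** Both steps preserve admissibility and select only points with $L_x(z)\ge1$. Given $a$, maximality of $\mathcal N$ provides $z\in\mathcal N$ with $B(a,\rho)\subset B(z,2\rho)$. If $L_x(z)\le T$, the covering bound follows. Otherwise the second step ensures that some center is within $6\rho$ of $z$, and then $y\cap B(z,2\rho)$ is empty.

**Privacy.** Let $x$ and $x'$ agree outside a concept containing $a$, and put $H=\mathcal N\cap B(a,3\rho)$. Comparing volumes of balls of radius $\rho/2$ gives $|H|\le7^D$. The scores $L_x$ and $L_{x'}$ agree outside $H$ and, by (1), differ by at most $1$ on $H$. An admissible set contains at most one point of $H$.

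Write $\Lambda_x(Y)=\prod_{z\in Y}\lambda_x(z)$. Let $\Xi_x$ be its sum over admissible sets, and let $P_x=\Lambda_x/\Xi_x$. For $z$ with $\lambda_x(z)>0$, adding $z$ is a bijection from admissible sets with no point within $6\rho$ of $z$ to admissible sets containing $z$. It multiplies $\Lambda_x$ by $\lambda_x(z)$. Consequently,
$$
P_x(z\in Y)\le\lambda_x(z),\qquad P_x\big(Y\cap B(z,6\rho)=\emptyset\big)\le1/\lambda_x(z). \tag{2}
$$

Call an admissible set $Y$ *good* if

- (i) every $z\in Y\cap H$ has $L_x(z)\ge2$, and
- (ii) every $z\in H$ with $L_x(z)\ge T$ is within $6\rho$ of $Y$.

We have $\lambda_x(z)\le\lambda_0$ when $L_x(z)\le1$, and $\lambda_x(z)\ge1/\lambda_0$ when $L_x(z)\ge T$. By (2), each condition fails with probability at most $7^D\lambda_0=\delta/3$.

Under (i), the possible point of $Y\cap H$ has $L_{x'}(z)\ge L_x(z)-1\ge1$, so
$$
\Lambda_x(Y)\le e^{\varepsilon/2}\Lambda_{x'}(Y).
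$$
Exchange $x$ and $x'$ in this inequality, and sum over the sets satisfying (i) for $x'$. This gives $(1-\delta/3)\,\Xi_{x'}\le e^{\varepsilon/2}\,\Xi_x$. Hence every good $Y$ satisfies
$$
(1-\delta/3)P_x(Y)\le e^\varepsilon P_{x'}(Y).
$$

Under (ii), the second step adds no point of $H$ on either input, since $L_{x'}(z)>T$ implies $L_x(z)\ge T$. The scores of all other points agree, so a good $Y$ has the same completion on both inputs. For every event $E$ we conclude that
$$
\mathbb P(Z(x)\in E)\le\frac{2\delta}3+\frac\delta3+e^\varepsilon\,\mathbb P(Z(x')\in E).\qquad\square
$$

## Appendix C. Proof of Lemma 3

We show by induction on $j$ that

- (a) $\mu_j(c)\le b_j$ for every concept $c$;
- (b) $\mu_j(B(p,j+2))\ge1$ for every $p\in y$;
- (c) $\mu_j(p)$ is determined by $y\cap B(p,j+2)$.

Every point is within $1$ of its site, so the Voronoi cells have diameter at most $2$. This gives (b) and (c) for $j=0$. A concept containing $a$ meets only cells whose sites lie in $B(a,2)$. By comparing volumes, there are at most $5^D\le b_0$ such sites, which gives (a).

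Now let $j\ge1$. If $c$ is heavy, the weight of each of its items is divided by $b_j$, so
$$
1<\mu_j(c)\le b_{j-1}/b_j=b_j.
$$
If $c$ is not heavy, then $\mu_j(c)\le\mu_{j-1}(c)\le b_j$. This proves (a).

If no weight in $B(p,j+1)$ changes, (b) is inherited. Otherwise a heavy concept meets this ball. That concept lies in $B(p,j+2)$ and retains weight greater than $1$, which proves (b).

Finally, $\mu_j(p)$ is determined by $\mu_{j-1}$ on $B(p,1)$, which proves (c). The lemma follows on taking $j=J$, since $b_J=2$ and $s=J+3$. $\square$

## Appendix D. Proof of Lemma 4

For $v\ne0$, the ratio $\|Gv\|^2/\|v\|^2$ has law $\chi_h^2/h$. The Chernoff bound $(ue^{1-u})^{h/2}$, applied at $u=1/4$ and $u=4$, gives
$$
\mathbb P(\|Gv\|\le\|v\|/2)\le e^{-h/4},\qquad \mathbb P(\|Gv\|\ge2\|v\|)\le e^{-h/4}. \tag{3}
$$
Our choice of $h$ makes $e^{-h/4}\le\gamma$.

Let $\mathcal A$ be the family of windows $(G,\zeta)$ with $\|Ga-\zeta\|\le t+2s$. Then
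$$
\pi(\mathcal A)=(1+2s/t)^h\le e^{\eta/8}. \tag{4}
$$
If a window outside $\mathcal A$ contains $p$, then $\|G(p-a)\|>2s$. If a window in $\mathcal A$ contains $p$, then $\|G(p-a)\|\le2t+2s=\tau/2$. For each fixed $G$, the windows containing $p$ have normalized volume $1$. Therefore (3) yields
$$
\begin{aligned}
\pi\{A\notin\mathcal A:p\in A\}&\le\gamma&&\text{if }\|p-a\|\le s,\\
\pi\{A\in\mathcal A:p\in A\}&\le\gamma&&\text{if }\|p-a\|>\tau.
\end{aligned}\tag{5}
$$
Put $U=B(a,\tau)$ and $\xi(A)=\mu\big((A\cap B(a,3\tau))\setminus U\big)$. Since $\rho=3\tau$, the second line of (5) gives
$$
\int_{\mathcal A}\xi(A)\,d\pi\le\gamma M. \tag{6}
$$

**The lower bound on weight.** For $p\in U$ we have $B(p,2\tau)\subset B(a,3\tau)$. Writing $u=\mu(A\cap U)$, we obtain
$$
v_A^\mu(U)\ge\frac{u}{\max\{1,u+\xi(A)\}}\ge\frac{\min\{1,u\}}{1+\xi(A)}\ge\min\{1,u\}-\xi(A).
$$
Since $\mu(B(a,s))\ge1$, there is a probability measure $\nu\le\mu$ supported in $B(a,s)$. It satisfies $\nu(A)\le\min\{1,u\}$, and the first line of (5) gives $\int_{\mathcal A}\nu(A)\,d\pi\ge1-\gamma$. Together with (6), this shows that
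$$
\int v_A^\mu(U)\,d\pi\ge1-\gamma-\gamma M\ge1-\eta/20,
$$
which proves the first claim.

**The sensitivity bound.** For every window, $v_A^\mu$ and $v_A^{\mu'}$ agree outside $B(a,2\tau+s)\subset B(a,3\tau)$.

First consider $A\in\mathcal A$. Every $p\in U$ has $U\subset B(p,2\tau)$, so each of these two measures gives $U$ weight at most $1$. Each gives $B(a,3\tau)\setminus U$ weight at most $\xi(A)$, because $\mu=\mu'$ there. By (4) and (6),
$$
\int_{\mathcal A}\|v_A^\mu-v_A^{\mu'}\|_1\,d\pi\le2e^{\eta/8}+2\gamma M.
$$

For $A\notin\mathcal A$, let $\kappa(A)=\sum_{p\in A}|\mu(p)-\mu'(p)|$. Changing the numerators of $v_A^\mu$ costs at most $\kappa(A)$. The function $u\mapsto1/\max\{1,u\}$ is $1$-Lipschitz, so changing the denominators costs at most $M\kappa(A)$. Since $\|\mu-\mu'\|_1\le2M$, the first line of (5) gives
$$
\int_{\mathcal A^c}\|v_A^\mu-v_A^{\mu'}\|_1\,d\pi\le2\gamma M(1+M).
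$$

As $M\ge2$ and $\eta\le1$, the two integrals sum to at most $2e^{\eta/8}+4\gamma M^2\le2+\eta/2$. Dividing by $1-\eta/20$ gives at most $2+\eta$. $\square$
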